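# Beyond Balanced Forman: The Aggregation Depth of Ollivier–Ricci Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micaletto and Nigrelli showed that the Balanced Forman (BF) curvature of an edge certifies an interval for its lazy Ollivier–Ricci (OR) curvature. We ask how far the worst-case width of this interval can be reduced by $k$ rounds of pairwise aggregation over the two neighborhoods, where BF uses one round. Let $a$ be the smaller endpoint degree and $L=\log a/\log\log a$. As $a\to\infty$, for fixed $\lambda<1$, no certificate with $\lambda L$ rounds reduces the worst-case width by more than $o(1)$, whatever the larger degree and the triangle count. When that width is bounded away from zero, the threshold $\lambda=1$ is sharp, and shrinking the width to an $\varepsilon$ fraction takes $\Theta(L/\varepsilon)$ rounds for $1/\mathrm{polylog}(a)\le\varepsilon\le1/2$. The lower bound comes from a chain of hidden matchings that must be uncovered one after another. The upper bound is an explicit scaling algorithm, which also solves every $n\times n$ transport problem with costs in $[0,1]$ to additive error $\varepsilon$ in $(1+o(1))\log n/(\varepsilon\log\log n)$ iterations.

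## 1 Introduction

OR curvature (Ollivier, 2009) is the value of a transport problem, and applications often replace it by a formula in local counts. Micaletto and Nigrelli (2026, henceforth MN) gave this practice a guarantee: the BF curvature of Topping et al. (2022), together with the endpoint degrees, determines an interval that contains the lazy OR curvature. The interval can be wide, and MN narrow it by computing a maximum matching.

Many possible refinements lie between one count and a maximum matching. BF aggregates once, by counting the cross edges at each neighbor of the edge. A better formula might then aggregate over the neighbors of each neighbor, and so on, as Sinkhorn scaling and message-passing networks do.

### 1.1 The Question

Say that a certified interval has *depth $k$* if it is determined by $k$ such rounds (Definition 3.2). Let $\omega_k$ be the least worst-case width of a depth-$k$ certificate on edges with endpoint degrees $a\le b$ that lie in $t$ triangles. On these edges the BF interval has width at most
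$$\Gamma:=t\Big(\frac1{a+1}-\frac1{b+1}\Big)+\frac{2(a-1-t)}{a+1}.$$
We ask when $\omega_k$ falls below $\Gamma$, and how fast. With $L:=\log a/\log\log a$, we show that for every fixed $\lambda>0$,
$$\frac{\Gamma}{2\lfloor\lambda\rfloor+1}-o(1)\ \le\ \omega_{\lfloor\lambda L\rfloor}\ \le\ \frac{\Gamma}{\max\{1,\lambda\}}+o(1)\tag{1.1}$$
as $a\to\infty$, uniformly in $b$ and $t$. The two sides agree for $\lambda<1$, and their main terms are always within a factor of three.

### 1.2 What This Affords

By (1.1), the BF interval has asymptotically optimal worst-case width among certificates of depth up to almost $L$. Further local counts of the same kind cannot improve it, and neither can a trained message-passing network with that many layers. Below this depth there are also indistinguishable edges whose curvatures have opposite signs (Remark 6.3). Beyond it, every target width is attainable, and (1.1) gives the cost in rounds.

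### 1.3 Contributions

- **(C1)** We construct bipartite graphs that agree for $c\ell$ rounds while their matching numbers differ by almost a $1/(2c-1)$ fraction of a side (Proposition 5.3). Their size is $(c\ell)^{O(\ell)}$, so the costs of high degree and of high accuracy multiply. They give a lower bound on $\omega_k$ for every $(a,b,t)$ (Theorem 5.4).
- **(C2)** We give an explicit depth-$k$ certificate of width at most $(1+o(1))\Gamma L/k$ (Theorems 4.1 and 6.1). Its algorithm applies to general transport problems, where it improves the iteration bound of Jambulapati and Tian (2023) by a factor of $\log\log n$ (Corollary 4.2).
- **(C3)** For $\Gamma$ bounded away from zero, the two bounds locate the threshold depth at $(1+o(1))L$ and determine $\omega_k$ up to a constant factor for polylogarithmic $k$ (Theorem 6.1).

Sections 2 and 3 cover earlier work and notation. Section 4 proves the upper bound, Section 5 proves the lower bound, and Section 6 combines them. Section 7 lists what remains unresolved, and Appendix A contains two deferred proofs.

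## 2 Related Work

*Combinatorial Bounds on OR Curvature.* Jost and Liu (2014) bound the curvature through degrees and triangles. Tian et al. (2025) also use distances to the opposite neighborhood, and MN use 4-cycles and matchings. Kelly (2020) argues heuristically against an exact combinatorial formula and notes that a proof would need a definition of one. DasGupta et al. (2023) and Micaletto (2026, Theorem 9) encode bipartite matching in the curvature of one edge. Theorem 5.4 adapts their encoding to arbitrary degrees and triangle counts.

*Local Approximation of Matchings.* In graphs of maximum degree $d$, constant-factor approximate matching needs $\Omega(\log d/\log\log d)$ distributed rounds (Kuhn et al., 2016). For fixed $\varepsilon$, this many rounds suffice for a $(1+\varepsilon)$-approximation of unweighted matching (Bar-Yehuda et al., 2017). Harris (2019) handles weights in $\tilde O(\varepsilon^{-3}\log d)$ rounds.

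The closest lower bound to ours is that of Kapralov et al. (2020), who pad degrees recursively to obtain graphs with equal iterated degree statistics and very different matching numbers. Our case $c=1$ is a variant of their construction, so the order $\log d/\log\log d$ is not new. What we add is the sequential composition that multiplies it by $1/\varepsilon$. Behnezhad et al. (2023) use a chain of about $1/\varepsilon$ hidden steps to bound the query complexity of local computation algorithms. Cohen and Roghani (2026) give upper bounds in that model, also using vertex loads and prices.

*Computing Optimal Transport.* Building on Sherman (2017), Jambulapati and Tian (2023) reach additive error $\varepsilon$ in $O(\varepsilon^{-1}\log n)$ matrix–vector iterations, the best such count we know. Our algorithm combines alternating entropic projections with multiplier updates, as does the Bregman ADMM of Wang and Banerjee (2014). Its analysis uses the relative-entropy potential for Sinkhorn scaling (Altschuler et al., 2017; Chakrabarty and Khanna, 2018) and the regret bound of Zinkevich (2003). Saving a $\log\log$ factor through large multiplicative steps is an idea from distributed algorithms (Bar-Yehuda et al., 2017).

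## 3 Preliminaries

Graphs are finite and simple, and logarithms are natural. Fix an edge $(i,j)$ of a connected graph $G$, with $a=\deg i\le b=\deg j$. Let $\mathcal C$ be the set of its $t$ common neighbors. Let $\mathcal U_i$ and $\mathcal U_j$ be the remaining neighbors of $i$ and of $j$ outside $\{i,j\}$. Put
$$w_i:=\frac1{a+1},\qquad w_j:=\frac1{b+1},\qquad \Delta:=w_i-w_j,\qquad \Theta:=(3+t)w_j-w_i .$$
Then $\Gamma=t\Delta+2(a-1-t)w_i$. The lazy OR curvature is $\kappa_{\rm OR}:=1-W_1(m_i,m_j)$, where $m_u$ is uniform on the closed neighborhood of $u$ and $W_1$ is the Wasserstein distance of the graph metric.

As in MN (Lemma 4.6), $W_1(m_i,m_j)$ is the cost of moving the positive part of
$$m_i-m_j=\Delta\mathbf 1_{\{i,j\}\cup\mathcal C}+w_i\mathbf 1_{\mathcal U_i}-w_j\mathbf 1_{\mathcal U_j}$$
to its negative part. Let $X$ and $Y=\mathcal U_j$ be the supports of these parts, let $\mu:=|m_i-m_j|$, and let $\tau:=\mu(X)=\mu(Y)$. If $\tau=0$, then $\kappa_{\rm OR}=1$ and $\Gamma=0$, and all our bounds are trivial. We therefore assume $\tau>0$.

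Put $\rho_x:=2$ on $\mathcal U_i$ and $\rho_x:=1$ on the rest of $X$. Define the *gain* and its total range by
$$g(x,y):=\rho_x+1-\mathrm{dist}(x,y)\in[0,\rho_x],\qquad \Gamma':=\sum_{x\in X}\rho_x\mu(x)=\Gamma+2\Delta .$$
For a nonnegative matrix $P$ on $X\times Y$, the *line* of a vertex $v$ is its row or column, and $P(v)$ is the sum of that line. Let $\mathrm{OPT}$ be the maximum of $\langle g,P\rangle$ subject to $P(v)\le\mu(v)$ for all $v$. Every such $P$ extends to a *coupling*, which has $P(v)=\mu(v)$ for all $v$, and the extension loses no gain.

**Lemma 3.1 (Curvature as Gain).** *We have $\kappa_{\rm OR}=\Theta-\Gamma-\Delta+\mathrm{OPT}$, and $\kappa_{\rm OR}\in[\Theta-\Gamma,\Theta]$.*

*Proof.* A coupling $P$ costs $\tau+\Gamma'-\langle g,P\rangle$, and $1-\tau-\Delta=\Theta$. This gives the identity. In every coupling, the mass at $i$ gains $0$, the mass at $j$ gains $\Delta$, and the remaining mass gains between $0$ and $\Gamma$. ∎

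**Definition 3.2 (Depth).** Let $B:=\{i,j\}\cup\mathcal C\cup\mathcal U_i\cup\mathcal U_j$. Color each $v\in B$ by
$$\chi_0(v):=\big(\mathrm{dist}(v,i),\mathrm{dist}(v,j)\big),\qquad \chi_{r+1}(v):=\Big(\chi_r(v),\ \{\!\{(\mathrm{dist}(v,u),\chi_r(u)):u\in B\}\!\}\Big),$$
where distances are taken in $G$ and $\{\!\{\cdot\}\!\}$ denotes a multiset. The *depth-$k$ profile* of the edge is $\{\!\{\chi_k(v):v\in B\}\!\}$. A *depth-$k$ certificate* is an interval-valued function of the profile that contains $\kappa_{\rm OR}$ on every edge of every graph.

No restriction is placed on the function. Hence $\omega_k=\omega_k(a,b,t)$ equals the largest difference in $\kappa_{\rm OR}$ between two edges that have parameters $(a,b,t)$ and the same depth-$k$ profile. It is nonincreasing in $k$, and $\omega_0\le\Gamma$ by Lemma 3.1. Table 1 places familiar statistics in this hierarchy.

**Table 1:** Statistics of an edge and a depth that determines them.

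| Statistic | Depth |
|---|---|
| Degrees, triangle count, Jost–Liu bounds | $0$ |
| BF curvature and the BF interval | $1$ |
| The dual bound of Tian et al. (2025) | $1$ |
| The output of a $k$-layer message-passing network on $G[B]$ with only $i$ and $j$ marked | $k$ |
| The transport cost after $k$ Sinkhorn scalings | $k+1$ |

**Proposition 3.3 (Width of the BF Interval).** *If $a\ge2$, the BF interval of MN (Corollary 5.8) has width at most $\Gamma$.*

*Proof.* Regard $\Theta$ and $\Gamma$ as affine functions of $t$. In the notation of MN, $\kappa_{\rm BF}=S+Tt+\square$ with $T>0$ and $\square\ge0$. Put $t':=t+\square/T$. By their Theorems 4.7 and 5.4, the lower end is at least $\Theta(t')-\Gamma(t')$. By their Theorem 5.7, the upper end is at most $\Theta(t')$. Finally, $\Gamma(t')\le\Gamma(t)$ because $\Delta<2w_i$. ∎

## 4 An Upper Bound by Priced Scaling

Algorithm 1 alternates row and column scalings while tilting the matrix toward large gain. A moderate excess at a vertex raises its price. A very large excess causes its line to be discarded for that iteration. The discarded mass is charged to the relative entropy spent in creating it, which permits a step size $\eta$ close to $\log\log a$.

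**Algorithm 1 (Priced scaling).** The input is $\eta>0$ and an integer $k\ge1$. Set
$$K:=2e^{\eta+1},\qquad \gamma:=\frac1{\eta K},\qquad P_0(x,y):=\frac{\mu(x)\mu(y)}{\tau},\qquad q_1:=0\ \text{ on }X\cup Y.$$
For $s=1,\dots,k$, the *fixed* side is $X$ if $s$ is odd and $Y$ if $s$ is even. The other side is *free*.

1. Set
$$P_s(x,y):=P_{s-1}(x,y)\exp\frac{\eta\big(g(x,y)-q_s(x)-q_s(y)\big)+\xi_v}{\rho_x},$$
where $v\in\{x,y\}$ lies on the fixed side and $\xi_v$ is the unique real number for which $P_s(v)=\mu(v)$.
2. Call $v$ *overloaded* if $P_s(v)>K\mu(v)$. Let $\widetilde P_s$ be $P_s$ with the lines of overloaded vertices set to zero. Put $z_s(v):=0$ if $v$ is overloaded, and $z_s(v):=P_s(v)/\mu(v)-1$ otherwise.
3. Let $q_{s+1}(v)$ be the point of $[0,2]$ nearest to $q_s(v)+\gamma z_s(v)$.

Return
$$\bar P:=\frac1k\sum_{s=1}^k\widetilde P_s,\qquad \mathrm{VAL}:=\langle g,\bar P\rangle-2\sum_{v\in X\cup Y}\big[\bar P(v)-\mu(v)\big]_+ .$$

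The equation for $\xi_v$ is at most quadratic in $e^{\xi_v/2}$. Given the local distances, an iteration therefore takes $O(ab)$ operations on real numbers.

**Theorem 4.1 (Error of Priced Scaling).** *For every edge, every $\eta>0$, and every $k\ge1$,*
$$0\ \le\ \mathrm{OPT}-\mathrm{VAL}\ \le\ \frac{\Gamma'}{k}\left(\frac{\log(2a+2)}{\eta}+8\eta e^{\eta+1}\right).\tag{4.1}$$
*Moreover, $\mathrm{VAL}$ is a function of the depth-$(k+2)$ profile.*

*Proof Sketch.* A weighted relative entropy from an optimal coupling to $P_s$ telescopes over the iterations. The free side of $P_s$ had exact marginals in $P_{s-1}$, so the entropy between consecutive iterates pays for both the discarded gain and the squared excesses. A regret bound for the prices then controls the excess of $\bar P$. The full proof is in Appendix A.1.

For large $a$, the choice $\eta:=\log\log a-3\log\log\log a$ gives $\eta e^\eta\le L/\log\log a$. Hence
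$$\frac{\log(2a+2)}{\eta}+8\eta e^{\eta+1}=(1+o(1))L.\tag{4.2}$$

**Corollary 4.2 (General Transport Problems).** *Consider an $n\times n$ cost matrix with entries in $[0,1]$, two positive probability vectors, and $\varepsilon\in(0,1)$. As $n\to\infty$, a coupling whose cost is within $\varepsilon$ of optimal is obtained from $(1+o(1))\log n/(\varepsilon\log\log n)$ iterations of Algorithm 1 in exact arithmetic.*

*Proof.* The proof of (4.1) uses only $0\le g(x,y)\le\rho_x$, $\rho_x\in\{1,2\}$, and $|X|\le a+1$. Take $a=n$, $\rho\equiv2$, and $g=2(1-\text{cost})$, so that $\Gamma'=2$. Removing the excess of $\bar P$ and extending the result to a coupling gives gain at least $\mathrm{VAL}$. Now apply (4.2). ∎

## 5 A Lower Bound by Hidden Matchings

Fix integers $c\ge1$, $\ell\ge2$, and $n\ge4c^2\ell$. We build a path of $2c-1$ parts whose matching number depends on a single block at its far end. Color refinement advances along the path in $c$ stages, and in each stage it must uncover $\ell$ hubs, one per round. The unexplored parts all have the same degree, which keeps a stage from starting early. We first encode the graphs as integer matrices.

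For $s\in[c]$, the *hubs of stage $s$* are the indices from $f_s:=(s-1)\ell+1$ to $h_s:=s\ell$. Let $\delta_u\in\mathbb R^n$ be the $u$-th unit vector. For $0\le r\le c\ell$, let
$$\mathcal F_r:=\mathrm{span}\{\mathbf 1,\delta_1,\dots,\delta_r\}$$
be the space of vectors that are constant on $\{r+1,\dots,n\}$. Put $\sigma:=1+n+\dots+n^{\ell-1}$.

The *mask* $Q_s$ is the symmetric $n\times n$ matrix whose nonzero entries above the diagonal are
$$Q_s(u,v):=n^{h_s-u}\quad(f_s\le u<h_s,\ v\ge u+2),\qquad Q_s(h_s,v):=1\quad(v>h_s).$$
For $f_s<v\le h_s$, the entry $Q_s(v,v)$ is chosen so that row $v$ sums to $\sigma$. The other diagonal entries are zero. The *link* is
$$R_s:=\sum_{v>h_s}(\delta_v-\delta_{h_s})(\delta_v-\delta_{h_s})^{\top}.$$

**Lemma 5.1 (Masks and Links).**

*(i) $Q_s$ and $Q_s+R_s$ are nonnegative integer matrices with the same row sums. These sums are at most $n^\ell$, and they equal $\sigma$ in every row $v>f_s$.*

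*(ii) The rows $v<f_s$ of $Q_s$ and $R_s$ vanish. For $u,v>h_s$, we have $Q_s(u,v)=0$ and $R_s(v,v)=1$.*

*(iii) $Q_s\mathcal F_r\subseteq\mathcal F_{r+1}$ for $f_s-1\le r<c\ell$. Also $R_s\mathcal F_r\subseteq\mathcal F_r$ for every $r$, and $R_s\mathcal F_r=0$ for $r<h_s$.*

*Proof.* A row $v>h_s$ of $Q_s$ sums to $\sigma$ by definition, and row $f_s$ sums to at most $n^\ell$. For $f_s<v\le h_s$, the off-diagonal entries of row $v$ sum to at most
$$\sum_{u=f_s}^{v-2}n^{h_s-u}+n\cdot n^{h_s-v}\ \le\ \sigma ,$$
so the diagonal is nonnegative. The negative entries of $R_s$ equal $-1$ and occur where $Q_s$ equals $1$, and $R_s\mathbf 1=0$. This proves (i), and (ii) is immediate.

For (iii), we have $Q_s\mathbf 1\in\mathcal F_{f_s}$ by (i). Column $u$ of $Q_s$ is constant on the rows $v\ge u+2$, so $Q_s\delta_u\in\mathcal F_{u+1}$. If $r<h_s$, every $\phi\in\mathcal F_r$ is constant on $\{h_s,\dots,n\}$, so $R_s\phi=0$. If $r\ge h_s$, then $(R_s\phi)(v)=\phi(v)-\phi(h_s)$ is constant for $v>r$. ∎

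Put $N:=2cn^\ell$. Define symmetric matrices $A^+$ and $A^-$ with $n\times n$ blocks, indexed by *parts* $p\in[2c-1]$, as the sum of the following terms. A term placed in an off-diagonal block is also placed in the transposed block.

- **Masks.** Block $(2s-1,p)$ receives $Q_s$ for every $s\in[c]$ and $p\ge2s-1$.
- **Links.** Block $(2s-1,2s)$ receives $R_s$ for $s<c$. In $A^+$ only, block $(2c-1,2c-1)$ receives $R_c$.
- **Heavy blocks.** For $s<c$, block $(2s,2s+1)$ receives the diagonal matrix with entry $N-(2c-s-1)\sigma$ at every $v>f_{s+1}$ and zero elsewhere.
- **Padding.** For $p\ge2$, block $(p,p)$ receives the diagonal matrix $\Lambda_p$ that makes every row of part $p$ sum to $N$.

We check that the padding is nonnegative. Block row $2s+1$ contains $2c-s-1$ masks, and block row $2s$ contains $s$ masks. All of them belong to stages at most $s+1$. Hence, by Lemma 5.1(i),
$$\Lambda_{2s+1}(v,v)=0,\qquad \Lambda_{2s}(v,v)=(2c-2s-1)\sigma\qquad\text{for }s<c,\ v>f_{s+1}.\tag{5.1}$$
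Every other row receives nothing from the heavy blocks, so before padding it sums to at most $(2c-1)n^\ell$. All entries of $A^\pm$ are therefore integers in $[0,N]$.

For $0\le r\le c\ell$ and $s:=\lfloor r/\ell\rfloor+1$, let $\mathcal V_r$ be the space of vectors $\phi=(\phi_p)_{p\in[2c-1]}$ such that every $\phi_p$ lies in $\mathcal F_r$ and all $\phi_p$ with $p\ge2s$ are equal. These spaces increase with $r$. Each $\mathcal V_r$ consists of the functions that are constant on the classes of a partition $\mathcal P_r$ of $[2c-1]\times[n]$.

**Lemma 5.2 (One Hub per Round).** *If $0\le r<c\ell$ and $\phi\in\mathcal V_r$, then $A^+\phi=A^-\phi\in\mathcal V_{r+1}$.*

*Proof Sketch.* The links of the current and later stages annihilate $\mathcal F_r$. The unexplored parts $p\ge2s$ have equal row sums and receive the same masks from the explored parts, so they cannot yet be told apart. The full proof is in Appendix A.2.

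Let $H^\pm$ be the bipartite graph whose two sides are copies of $([2c-1]\times[n])\times\mathbb Z_N$. A left vertex $(x,z)$ and a right vertex $(y,z')$ are adjacent when
$$z'-z\in\{0,1,\dots,A^\pm(x,y)-1\}\pmod N .$$
On either side, a vertex over $x$ has exactly $A^\pm(x,y)$ neighbors over $y$. Each side has
$$m:=(2c-1)nN\le4c^2n^{\ell+1}$$
vertices. Write $\nu^\pm$ for the matching number of $H^\pm$.

**Proposition 5.3 (Matching Gap).** *For $r<c\ell$, the number of neighbors of a vertex that lie over a given class of $\mathcal P_r$ is the same in $H^+$ and $H^-$, and it depends only on the $\mathcal P_{r+1}$-class of the vertex. However,*
$$\nu^+-\nu^-\ \ge\ \beta m,\qquad\text{where }\ \beta:=\frac1{2c-1}\Big(1-\frac{4c^2\ell}{n}\Big).$$

*Proof.* The first statement is Lemma 5.2 applied to the indicator of the class.

Pair part $2s-1$ with part $2s$ for $s<c$, and pair part $2c-1$ with itself. If $p$ is paired with $p'$ and $v>c\ell$, a link makes the entry of $A^+$ at $((p,v),(p',v))$ positive. Hence
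$$\nu^+\ge(2c-1)(n-c\ell)N.$$
In $A^-$, the entry at $((p,u),(p',v))$ vanishes whenever $p,p'$ are odd and $u,v>c\ell$, by Lemma 5.1(ii) and (5.1). So the even parts and the hubs of the odd parts, taken on both sides, cover all edges of $H^-$. Hence
$$\nu^-\le2\big((c-1)n+c^2\ell\big)N.$$
The difference is at least $(n-4c^2\ell)N=\beta m$. ∎

We now place these graphs around an edge. When the degrees differ, the common neighbors also carry supply, so we use two copies.

**Theorem 5.4 (A Lower Bound on the Width).** *For all integers $b\ge a>t\ge0$, $c\ge1$, $\ell\ge2$, and $n\ge4c^2\ell$,*
$$\omega_{c\ell}(a,b,t)\ \ge\ \frac{\Gamma}{2c-1}\Big(1-\frac{4c^2\ell}{n}\Big)-\frac{24c^2n^{\ell+1}}{a}.$$

*Proof. Step 1 (the graphs).* Put
$$a_1:=\Big\lfloor\frac{a-1-t}{m}\Big\rfloor,\quad a_2:=\Big\lfloor\frac tm\Big\rfloor,\quad \theta_1:=a_1w_i,\quad\theta_2:=a_2\Delta,\quad b_h:=\Big\lfloor\frac{\theta_h}{w_j}\Big\rfloor\quad(h=1,2).$$
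Start from the vertex set $B$ and the edges at $i$ and $j$ prescribed by $(a,b,t)$. For $h=1,2$, add a copy of $H^\pm$ in which every left vertex is replaced by $a_h$ twins and every right vertex by $b_h$ twins. The left side lies in $\mathcal U_i$ for $h=1$ and in $\mathcal C$ for $h=2$. The right sides are disjoint subsets of $\mathcal U_j$, and they fit because $m(b_1+b_2)w_j\le m(\theta_1+\theta_2)\le\tau$.

Call the resulting graph $G^\pm$. No vertex has neighbors in both $\mathcal U_i$ and $\mathcal U_j$. Two distinct nonadjacent vertices are therefore at distance $3$ if one lies in $\mathcal U_i$ and the other in $\mathcal U_j$, and at distance $2$ otherwise.

*Step 2 (equal profiles).* Let $\mathcal Q_r$ be the partition of $B$ with the following classes: $\{i\}$; $\{j\}$; the unused vertices of each of $\mathcal C$, $\mathcal U_i$, and $\mathcal U_j$; and, for each side of each copy, the vertices over a class of $\mathcal P_r$.

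Let $r<c\ell$, $v\in B$, and $Z\in\mathcal Q_r$. By Proposition 5.3, the number of neighbors of $v$ in $Z$ is the same in both graphs and depends only on the $\mathcal Q_{r+1}$-class of $v$. By Step 1, the same holds for the number of vertices of $Z$ at any given distance from $v$. By induction on $r\le c\ell$, the coloring $\chi_r$ is the same in both graphs and is constant on the classes of $\mathcal Q_r$. Hence the depth-$c\ell$ profiles agree.

*Step 3 (different curvatures).* The gain is $2$ on the edges of the first copy, $1$ on the edges of the second copy and on row $j$, and $0$ elsewhere.

In copy $h$, every set of twins has mass at most $\theta_h$. By Kőnig's theorem, $\nu^-$ such sets cover the edges of that copy in $G^-$. Thus
$$\mathrm{OPT}(G^-)\le\Delta+\nu^-(2\theta_1+\theta_2).$$
In $G^+$, send mass $b_hw_j\ge\theta_h-w_j$ along every edge of a maximum matching of $H^+$ in copy $h$, and extend to a coupling. This gives
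$$\mathrm{OPT}(G^+)\ge\Delta+\nu^+(2\theta_1+\theta_2)-3mw_j.$$
Since $m(2\theta_1+\theta_2)\ge\Gamma-3mw_i$ and $0\le\beta\le1$, Lemma 3.1 shows that the curvatures differ by at least $\beta\Gamma-6m/a$. ∎

## 6 The Optimal Width

**Theorem 6.1 (Depth Against Width).** *The following hold as $a\to\infty$, uniformly in $b\ge a$, in $0\le t<a$, and in $k$ within the stated range.*

*(i) For $k\ge1$, $\ \omega_k\le\Gamma\min\{1,(1+o(1))L/k\}$.*

*(ii) For fixed $\lambda>0$ and $k\le\lambda L$, $\ \omega_k\ge\Gamma/(2\lfloor\lambda\rfloor+1)-o(1)$.*

*(iii) For fixed $\alpha\ge1$, all sufficiently large $a$, and $L\le k\le(\log a)^\alpha$,*
$$\omega_k\ \ge\ \frac{\Gamma L}{36\alpha k}-a^{-1/2}.$$

*Proof.* (i) The bound $\omega_k\le\Gamma$ always holds, and it suffices for $k\le L$. For $k>L$, run Algorithm 1 for $k-2$ iterations. Lemma 3.1, Theorem 4.1, and (4.2) give a depth-$k$ certificate of width $(1+o(1))\Gamma'L/k$. Since $\Gamma\ge(a-1)\Delta$, we have $\Gamma'\le\Gamma(a+1)/(a-1)$.

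(ii) Apply Theorem 5.4 with
$$c:=\lfloor\lambda\rfloor+1,\qquad \ell:=\lceil\lambda L/c\rceil,\qquad n:=\lceil\log a\rceil .$$
Then $c\ell\ge k$ and $4c^2\ell/n=o(1)$. Also $n^{\ell+1}=a^{\lambda/c+o(1)}=o(a)$, because $\lambda<c$.

(iii) Apply Theorem 5.4 with
$$\ell:=\lfloor L/(5\alpha)\rfloor,\qquad c:=\lceil k/\ell\rceil,\qquad n:=8c^2\ell .$$
For large $a$, we have $n\le32k^2/\ell\le(\log a)^{2\alpha}$, so $n^\ell\le a^{2/5}$. The subtracted term is then at most $a^{-1/2}$. The main term is $\Gamma/(2(2c-1))$, where $2c-1\le3k/\ell$ and $\ell\ge L/(6\alpha)$. ∎

Parts (i) and (ii) give (1.1). With Proposition 3.3, they also show that the worst-case width of the BF interval is $\Gamma-o(1)$.

**Corollary 6.2 (Depth Needed for a Given Accuracy).** *Fix $\Gamma_0>0$ and $\alpha\ge1$. Suppose that $a$ is sufficiently large, $\Gamma\ge\Gamma_0$, and $(\log a)^{-\alpha}\le\varepsilon\le1/2$. Then the least $k$ with $\omega_k\le\varepsilon\Gamma$ is*
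$$\Theta\Big(\frac{\log a}{\varepsilon\log\log a}\Big),$$
*with implied constants depending only on $\alpha$.*

*Proof.* Part (i) gives the upper bound. For the lower bound, put $k_0:=\lfloor L/(72(\alpha+1)\varepsilon)\rfloor$. If $k_0\ge L$, part (iii) with exponent $\alpha+1$ gives $\omega_{k_0}\ge2\varepsilon\Gamma-a^{-1/2}>\varepsilon\Gamma$. Otherwise $1/\varepsilon=O(\alpha)$, and part (ii) with $\lambda=1/2$ shows that depth $\lfloor L/2\rfloor$ is not enough. ∎

**Remark 6.3 (Signs, and the Matching in the 2-Hop Interval).** Take $a=b$, $t/a\to\vartheta\in(0,2/3)$, and $\lambda<1$. The two edges constructed for part (ii) have curvatures in $[\Theta-\Gamma,\Theta]$ that differ by $\Gamma-o(1)$. Their curvatures therefore tend to $\vartheta>0$ and to $3\vartheta-2<0$, so no certificate of depth at most $\lambda L$ decides the sign of either edge. On both edges, all gain comes from a matching between $\mathcal U_i$ and $\mathcal U_j$, so the matching-based lower bound of MN (Theorem 4.7) is exact. Their maximum matching thus supplies information that no formula of this depth can recover.

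## 7 Discussion

In the worst case, depth is of no use until it reaches $\log a/\log\log a$. Below that point, even the depth-zero interval of Lemma 3.1 is asymptotically as narrow as any other. Above it, the optimal width is inversely proportional to the depth throughout the polylogarithmic range.

### 7.1 Limitations

**Model:** Each round aggregates over one vertex while holding one other vertex, besides $i$ and $j$. Statistics that relate three or more such vertices at once, and algorithms that use vertex identifiers or randomness, fall outside Definition 3.2.

**Worst case:** The lower bound concerns specially constructed edges. It is consistent with the good performance of shallow certificates on the networks that MN test.

**Cost:** Algorithm 1 needs the local distances, is analyzed in exact arithmetic, and has not been benchmarked. Corollary 4.2 bounds iterations and claims no advantage in total work over sequential solvers.

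### 7.2 Open Problems

**The constant:** The main terms in (1.1) differ by a factor that tends to $2$ as $\lambda\to\infty$. We have not determined the exact asymptotic width for $\lambda\ge1$.

**Greater depth:** When $\log k$ is much larger than $\log\log a$, Theorems 4.1 and 5.4 no longer match up to a constant, because the construction needs $n>k$.

## Appendix A. Deferred Proofs

### A.1 Proof of Theorem 4.1

Remove the excess from each line of $\bar P$ in turn. This gives a feasible matrix and deletes mass at most $\sum_v[\bar P(v)-\mu(v)]_+$. Since $g\le2$, it follows that $\mathrm{VAL}\le\mathrm{OPT}$.

For the other inequality, let $\pi$ be an optimal coupling. Define, with $0\log0=0$,
$$D(P\|Q):=\sum_{x,y}\rho_x\Big(P(x,y)\log\frac{P(x,y)}{Q(x,y)}-P(x,y)+Q(x,y)\Big).$$
Every summand is nonnegative, and all the matrices $P_s$ are positive.

*Step 1 (entropy pays for excess).* We claim that
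$$\frac1\eta D(P_s\|P_{s-1})\ \ge\ \langle g,P_s-\widetilde P_s\rangle+\frac\gamma2\sum_v\mu(v)z_s(v)^2.\tag{A.1}$$
A vertex on the fixed side is not overloaded and has $z_s(v)=0$. Split $D(P_s\|P_{s-1})$ into the contributions $D_v$ of the lines of the free side. Each of these lines has $P_{s-1}(v)=\mu(v)$.

Suppose first that $u:=P_s(v)/\mu(v)\le K$. By $\rho_x\ge1$ and the log-sum inequality,
$$D_v\ \ge\ \mu(v)(u\log u-u+1)\ \ge\ \mu(v)\frac{(u-1)^2}{2K}\ =\ \frac{\eta\gamma}{2}\mu(v)z_s(v)^2 .$$
The second inequality holds because $u\log u-u+1$ has second derivative at least $1/K$ on $(0,K]$.

Suppose instead that $v$ is overloaded. Apply the inequality $P\log(P/Q)-P+Q\ge\theta P-(e^\theta-1)Q$, with $\theta=\eta+1$, to each entry of its line. With sums taken over that line,
$$D_v\ \ge\ (\eta+1)\sum\rho_xP_s-K\mu(v)\ \ge\ \eta\sum\rho_xP_s\ \ge\ \eta\sum gP_s .$$
Adding the two cases gives (A.1).

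*Step 2 (one iteration).* Expanding the definition of $D$ gives
$$D(\pi\|P_{s-1})-D(\pi\|P_s)-D(P_s\|P_{s-1})=\sum_{x,y}\rho_x(\pi-P_s)\log\frac{P_s}{P_{s-1}} .$$
The terms $\xi_v$ cancel on the right, because $\pi$ and $P_s$ have the same line sums on the fixed side. So the right side equals
$$\eta\langle g,\pi-P_s\rangle+\eta\sum_vq_s(v)\big(P_s(v)-\mu(v)\big).$$
We have $q_s\ge0$ and $P_s(v)-\mu(v)\ge\mu(v)z_s(v)$. Together with (A.1), this yields
$$\frac{D(\pi\|P_{s-1})-D(\pi\|P_s)}{\eta}\ \ge\ \mathrm{OPT}-\langle g,\widetilde P_s\rangle+\sum_v\mu(v)\Big(q_s(v)z_s(v)+\frac\gamma2z_s(v)^2\Big).\tag{A.2}$$

*Step 3 (the prices).* Fix $v$ and $q\in\{0,2\}$. Projection onto $[0,2]$ does not increase the distance to $q$, so
$$(q_{s+1}-q)^2\le(q_s-q)^2+2\gamma z_s(q_s-q)+\gamma^2z_s^2 .$$
Summing over $s$ and taking the better value of $q$ gives
$$\sum_s\Big(q_sz_s+\frac\gamma2z_s^2\Big)\ \ge\ 2\Big[\sum_sz_s\Big]_+-\frac2\gamma .$$
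Also $\widetilde P_s(v)-\mu(v)\le\mu(v)z_s(v)$, so $k[\bar P(v)-\mu(v)]_+\le\mu(v)[\sum_sz_s(v)]_+$. Sum (A.2) over $s$ and use $\sum_v\mu(v)=2\tau$ to obtain
$$k(\mathrm{OPT}-\mathrm{VAL})\ \le\ \frac{D(\pi\|P_0)}{\eta}+\frac{4\tau}{\gamma}.$$

*Step 4 (the initial entropy).* The matrices $\pi$ and $P_0$ have equal row sums, and $\pi(x,y)\le\mu(y)$. By Jensen's inequality, $\tau\le\Gamma'$, and $|X|\le a+1$,
$$D(\pi\|P_0)\ \le\ \sum_x\rho_x\mu(x)\log\frac{\tau}{\mu(x)}\ \le\ \Gamma'\log\frac{\tau\sum_x\rho_x}{\Gamma'}\ \le\ \Gamma'\log(2a+2).$$
Since $4\tau/\gamma\le8\Gamma'\eta e^{\eta+1}$, this proves (4.1).

*Step 5 (depth).* The profile determines $(a,b,t)$, and then $\chi_0$ determines $\mu$ and $\rho$. We show by induction that $q_s(v)$ is a function of $\chi_s(v)$, and that $P_s(x,y)$ is a function of $\chi_s(x)$, $\chi_s(y)$, and $\mathrm{dist}(x,y)$. This holds for $P_0$ and $q_1$.

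The prices on the free side of iteration $s$ did not change in iteration $s-1$, and they are zero if $s=1$. They are therefore functions of $\chi_{s-1}$. The equation for $\xi_v$ is then determined by $\chi_s(v)$, which gives the claim for $P_s$. In turn, $\chi_{s+1}(v)$ determines $P_s(v)$, $z_s(v)$, and $q_{s+1}(v)$.

It follows that the entries of $\bar P$ are determined by $\chi_{k+1}$ and the distances. Its line sums and its row gains are determined by $\chi_{k+2}$, so $\mathrm{VAL}$ is a function of the depth-$(k+2)$ profile. ∎

### A.2 Proof of Lemma 5.2

Let $s:=\lfloor r/\ell\rfloor+1$, so that $f_s-1\le r<h_s$. The matrices $A^+$ and $A^-$ differ only by $R_c$, which annihilates $\mathcal F_r$. Hence $A^+\phi=A^-\phi$, and it remains to show that $A^-\phi\in\mathcal V_{r+1}$.

The vector $A^-\mathbf 1$ equals $(2c-1)Q_1\mathbf 1\in\mathcal F_1$ on part $1$ and equals $N$ on all other parts, so it lies in $\mathcal V_1$. We may therefore subtract a constant from $\phi$. If $s<c$, we use this to arrange that the common value $\psi$ of the $\phi_p$ with $p\ge2s$ vanishes at every $v>r$.

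*Explored parts.* Let $p\le2s-1$. The masks and links in block row $p$ belong to stages at most $s$, so they map $\mathcal F_r$ into $\mathcal F_{r+1}$ by Lemma 5.1(iii). The heavy block and the padding in this row, where present, are diagonal matrices. By their definition and (5.1), their diagonals lie in $\mathcal F_{f_s}\subseteq\mathcal F_{r+1}$. Hence $(A^-\phi)_p\in\mathcal F_{r+1}$.

*Unexplored parts.* Let $p\ge2s$. The masks, links, and heavy blocks whose two block indices are both at least $2s$ vanish in all rows and columns $v<f_{s+1}$. In particular, they annihilate $\psi$. The only link between an unexplored and an explored part is $R_s$, and $R_s\phi_{2s-1}=0$ by Lemma 5.1(iii). No heavy block joins an unexplored part to an explored one. Therefore
$$(A^-\phi)_p=\Lambda_p\psi+\sum_{s'\le s}Q_{s'}\phi_{2s'-1}.$$

Links have zero row sums. So for $v\le r$, the same list of blocks gives
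$$\Lambda_p(v,v)=N-\sum_{s'\le s}(Q_{s'}\mathbf 1)(v),$$
which does not depend on $p$. Since $\psi$ is supported on $\{1,\dots,r\}$, the vector $\Lambda_p\psi$ lies in $\mathcal F_r$ and does not depend on $p$. The remaining sum also does not depend on $p$, and it lies in $\mathcal F_{r+1}$ by Lemma 5.1(iii).

Thus every part of $A^-\phi$ lies in $\mathcal F_{r+1}$, and the parts $p\ge2s$ are equal. Hence $A^-\phi\in\mathcal V_{r+1}$. ∎

## References

- J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
- R. Bar-Yehuda, K. Censor-Hillel, M. Ghaffari, and G. Schwartzman. Distributed approximation of maximum independent set and maximum matching. *PODC*, 2017.
- S. Behnezhad, M. Roghani, and A. Rubinstein. Local computation algorithms for maximum matching: New lower bounds. *FOCS*, 2023.
- D. Chakrabarty and S. Khanna. Better and simpler error analysis of the Sinkhorn–Knopp algorithm for matrix scaling. arXiv:1801.02790, 2018.
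- E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.
- B. DasGupta, E. Grigorescu, and T. Mukherjee. On computing discretized Ricci curvatures of graphs: Local algorithms and (localized) fine-grained reductions. *Theoretical Computer Science*, 975, 2023.
- D. G. Harris. Distributed local approximation algorithms for maximum matching in graphs and hypergraphs. *FOCS*, 2019.
- A. Jambulapati and K. Tian. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.
- J. Jost and S. Liu. Ollivier's Ricci curvature, local clustering and curvature-dimension inequalities on graphs. *Discrete & Computational Geometry*, 51:300–322, 2014.
- M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. *SODA*, 2020.
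- C. Kelly. Exact expressions and reduced linear programmes for the Ollivier curvature in graphs. arXiv:1909.12156, 2020.
- F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *Journal of the ACM*, 63(2), 2016.
- G. Micaletto. The min-cut formulation of Ollivier–Ricci curvature. arXiv:2611.32528, 2026.
- G. Micaletto and T. Nigrelli. From proxy to certificate: Two-sided Ollivier–Ricci bounds from Balanced Forman curvature. arXiv:2603.13535, 2026.
- Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, 256:810–864, 2009.
- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.
- Y. Tian, Z. Lubberts, and M. Weber. Curvature-based clustering on graphs. *Journal of Machine Learning Research*, 26(52), 2025.
- J. Topping, F. Di Giovanni, B. P. Chamberlain, X. Dong, and M. M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*, 2022.
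- H. Wang and A. Banerjee. Bregman alternating direction method of multipliers. *NeurIPS*, 2014.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
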